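# SUBLINEAR CONVERGENCE OF GRADIENT DESCENT METHODS WITH MULTIPLICATIVE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient method GDQN of Stanimirović, Miladinović and Djordjević converges linearly on uniformly convex $C^2$ functions. We relax these assumptions to strict convexity, smoothness of order $p$ and growth of order $q$, where $1<p\le q$. Convergence remains linear if $p=q$. If $p<q$, the exact worst-case order of the error is $k^{-q\min\{1,p-1\}/(q-p)}$. For all line search parameters $\sigma,\beta$, this order is attained on open sets of starting points in the plane, and linear convergence can fail even for a convex polynomial.

When $2\beta(1-\sigma)>1$, as for the standard parameters, we obtain lower bounds that need no special starting point. On $\frac23|u|^{3/2}+\phi(v)$, with $\phi$ uniformly convex and $\nabla\phi$ Lipschitz, every run has error at least $ck^{-2}$, unless it minimizes one of the two summands exactly in finitely many steps. Predetermined steps achieve $O(k^{-3})$. We also construct $C^2$ examples that are slow on any prescribed compact set of starting points off the coordinate axes.

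*Mathematics Subject Classifications.* 90C25, 90C30, 65K05.

*Key words and Phrases.* Gradient descent methods, backtracking line search, degenerate minimizer, lower bound, convergence rate.

## 1 Introduction

Our subject is the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

in which $f$ is convex, continuously differentiable, and attains its minimum $f^*$. We write $g(x)=\nabla f(x)$ and $g_k=g(x_k)$. The letters $c,C$ stand for positive constants independent of $k$, and $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$.

A gradient descent method with multiplicative parameters has the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=t_k\gamma_k^{-1},\qquad \gamma_0=1. \tag{1.2}$$

Here $\gamma_k>0$ estimates the curvature of $f$, and $t_k$ comes from Armijo's procedure [2].

**Algorithm 1.1** Backtracking with parameters $0<\sigma<1/2$ and $0<\beta<1$.

1. Start with $t=1$.
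2. As long as $f(x_k-t\gamma_k^{-1}g_k)>f(x_k)-\sigma t\gamma_k^{-1}\|g_k\|^2$, replace $t$ by $\beta t$.
3. Output $t_k=t$.

The standard choice in [13] is $\sigma=10^{-4}$, $\beta=0.8$. It satisfies

$$2\beta(1-\sigma)>1. \tag{1.3}$$

We assume (1.3) only where this is stated.

Stanimirović, Miladinović and Djordjević [13] obtain the curvature estimate from two successive function values.

**Algorithm 1.2** GDQN.

1. Choose $x_0$, and put $\gamma_0=1$, $k=0$.
2. If $g_k=0$, stop. Otherwise find $t_k$ by Algorithm 1.1 and $x_{k+1}$ by (1.2).
3. Put $\gamma_{k+1}=\gamma^Q_{k+1}$, where
$$\gamma^Q_{k+1}=\frac{2\left[f(x_{k+1})-f(x_k)+\alpha_k\|g_k\|^2\right]}{\alpha_k^2\|g_k\|^2}. \tag{1.4}$$
4. Increase $k$ by one and return to Step 2.

In all runs of GDQN analyzed below, (1.4) is positive. The rules of [13] for negative values are therefore never used.

Section 2 discusses earlier work and describes the results. Section 3 analyzes the iteration in a narrow valley. Upper and lower bounds are proved in Section 4, and Section 5 compares them with predetermined steps.

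## 2 Motivation

Theorem 4.1 of [13] states that GDQN converges at least linearly when $f$ is uniformly convex and twice continuously differentiable; see also [12]. The experiments suggest that less may suffice. On the Quartc function $\sum_i(x_i-1)^4$, whose Hessian vanishes at the solution, Table 1 of [13] reports 22 iterations for GDQN and 2102 for gradient descent. We ask how far the linear rate extends, and what replaces it when it fails.

Estimates of the form (1.4) appear earlier in Dai, Yuan and Yuan [7] and Andrei [1]. On quadratics, (1.4) equals the parameter of Barzilai and Borwein [4],

$$\gamma^{BB}_{k+1}=\frac{(x_{k+1}-x_k)^T(g_{k+1}-g_k)}{\|x_{k+1}-x_k\|^2}.$$

For the BB method without line search, Yang and Yuan [15] determined the sharp linear factor on quadratics, using specially balanced starting points for the lower bound. Li, Jiang and Hong [9] excluded superlinear convergence on open sets of quadratics and starting points in dimensions $n\ge4$. Burdakov, Dai and Huang [6] gave a uniformly convex function on which the unsafeguarded method cycles. We have found no published lower bound for GDQN at degenerate minimizers.

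Degeneracy alone does not make adaptive gradient methods slow. Davis, Drusvyatskiy and Jiang [8] obtained nearly linear local convergence for smooth functions with fourth-order growth by combining short steps with Polyak steps.

We measure degeneracy by two exponents, in the spirit of [10, 11]. For $1<p\le q$, let $\mathcal C(p,q)$ consist of the strictly convex $C^1$ functions with a minimizer $x^*$ such that, on each ball about $x^*$, there are $m,L>0$ with

$$f(x)-f^*\ge m\|x-x^*\|^q, \tag{2.1}$$

$$\|g(x)-g(y)\|\le\begin{cases}L\|x-y\|^{p-1},&p\le2,\\ L(\|x-x^*\|+\|y-x^*\|)^{p-2}\|x-y\|,&p\ge2.\end{cases} \tag{2.2}$$

The functions of [13] belong to $\mathcal C(2,2)$, and Quartc belongs to $\mathcal C(4,4)$. Theorems 4.1 and 4.2 give the exact worst-case order on every class with $p<q$, and linear convergence for $p=q$. The upper bound adapts the standard error bound argument, for which see [5]. The main contribution is the lower bounds.

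One lower bound applies to a whole family of methods. Call a run of (1.2) with Algorithm 1.1 *admissible* if, for some $\Gamma\ge1$ and all $k$,

$$0<\gamma_{k+1}\le\max\{\gamma^Q_{k+1},\ \gamma^{BB}_{k+1},\ \Gamma,\ \gamma_k\mathbf 1_{\{t_k<1\}}\}. \tag{2.3}$$

This covers:

- GDQN;
- the second algorithm of [13], with $\gamma_{k+1}=(1-t_k)\gamma_k+t_k\gamma^Q_{k+1}$;
- gradient descent with backtracking, where $\gamma_k=1$;
- the BB method with backtracking.

Within the bound (2.3), the parameters may even be chosen with full knowledge of $f$. Under (1.3), Theorem 4.3 exhibits functions on which every admissible run is slow, unless a block of variables is solved exactly in finitely many steps. Theorem 4.4 transfers the mechanism to $C^2$ functions for GDQN.

Zigzagging in a valley is an old source of counterexamples. Wolfe [14] used a wall of degree $3/2$ together with a linear slope to jam a constrained gradient method. Asl and Overton [3] showed that the gradient method with an Armijo–Wolfe search can fail on $a|u|+\sum_iv_i$. Two facts are new here. The zigzag of GDQN can be attracting, and in a wall of degree $p\in[3/2,2)$ the parameters (2.3) overshoot the valley floor by a fixed proportion.

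## 3 Gradient descent method in a valley

Put

$$\rho_k(\alpha)=\frac{f(x_k)-f(x_k-\alpha g_k)}{\alpha\|g_k\|^2}.$$

By convexity, $\rho_k$ is nonincreasing and at most $1$. A step $\alpha$ passes the test of Algorithm 1.1 exactly when $\rho_k(\alpha)\ge\sigma$. Consequently,

$$t_k<1\ \Longrightarrow\ \alpha_k>\beta\alpha\ \text{ for every }\alpha\text{ that passes the test.} \tag{3.1}$$

Formula (1.4) becomes

$$\gamma^Q_{k+1}=2(1-\rho_k(\alpha_k))/\alpha_k. \tag{3.2}$$

We write $x=(u,v)$, where $u\in\mathbb R$ is the coordinate across the valley. The first lemma produces an attracting zigzag.

**Lemma 3.1.** *Let $f\in C^1(\mathbb R^2)$ be strictly convex and even in $u$. Suppose that for some $s>1$ and $d\in\mathbb R$,*

$$v^{-d}\,\nabla f(v^sz,v)\to(H'(z),1)\qquad(v\downarrow0) \tag{3.3}$$

*locally uniformly in $z$, where $H\in C^2(\mathbb R)$ is even, $H'(1)=1$ and $H''(1)=1/2$. Then for all $\sigma,\beta$ there are $\Lambda>0$ and a nonempty open set of starting points from which GDQN, applied to $\Lambda f$, has $t_k=1$ for all $k$ and*

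$$\|x_k\|\sim\big(2(s-1)k\big)^{-1/(s-1)}.$$

*Proof.* Use the variables $z_k=|u_k|v_k^{-s}$ and $a_k=\Lambda\gamma_k^{-1}v_k^{d-s}$. Near $(1,2)$ define a map $T(z,a)=(\tilde z,\tilde a)$ by

$$\tilde z=aH'(z)-z,\qquad \rho=\frac{H(z)-H(\tilde z)+a}{a(1+H'(z)^2)},\qquad \tilde a=\frac a{2(1-\rho)}.$$

At $(1,2)$ we have $\rho=1/2$ and $T(1,2)=(1,2)$. Differentiation at this point gives

$$d\tilde z=da,\qquad d\rho=\tfrac14dz-\tfrac18(2\,da+2\,dz)=-\tfrac14da,\qquad d\tilde a=da+4\,d\rho=0.$$

Thus $DT(1,2)$ has norm $1/4$ with respect to $\max\{|dz|,4|da|\}$. Choose a small closed ball $\Omega$ about $(1,2)$ in this norm, on which $T$ is $\frac12$-Lipschitz, $\tilde z>0$, and $\sigma<\rho<1$.

Let $(z_k,a_k)=(z,a)\in\Omega$ and $v_k>0$. By symmetry assume $u_k>0$. Below, $o(1)$ refers to $v_k\to0$ and is uniform in $\Omega$ and $\Lambda$. By (3.3), the first trial point is

$$\big(-(\tilde z+o(1))v_k^s,\ \ v_k-(a+o(1))v_k^s\big).$$

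Along the segment to this point, $v/v_k=1+o(1)$. Integrating (3.3) along the segment, we find that $f$ decreases by $v_k^{d+s}(H(z)-H(\tilde z)+a+o(1))$. Hence $\rho_k(1/\gamma_k)=\rho+o(1)$. For small $v_k$ the trial is accepted, and (3.2) yields

$$(z_{k+1},a_{k+1})=T(z_k,a_k)+o(1),\qquad v_{k+1}=v_k-(a_k+o(1))v_k^s. \tag{3.4}$$

So there is $v_*>0$, independent of $\Lambda$, for which the conditions $(z_k,a_k)\in\Omega$ and $0<v_k<v_*$ pass from $k$ to $k+1$. On such a run, (3.4) gives first $v_k\to0$, then $(z_k,a_k)\to(1,2)$, and finally

$$v_{k+1}^{1-s}-v_k^{1-s}\to2(s-1).$$

Since $\|x_k\|\sim v_k$, the asymptotic formula follows.

Fix $\bar v\in(0,v_*)$ and take $\Lambda=2\bar v^{\,s-d}$. As $\gamma_0=1$, every $x_0$ near $(\bar v^s,\bar v)$ satisfies the initial conditions. □

We next consider arbitrary starting points. Let

$$F(u,v)=\frac{|u|^p}p+\phi(v),\qquad 1<p<2, \tag{3.5}$$

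where $\phi$ is convex on $\mathbb R^{n-1}$, attains its minimum, and has an $L$-Lipschitz gradient. The main case is $f=F$. For later use we allow $f=\Phi\circ F$, with $\Phi$ convex, $C^1$ and strictly increasing.

As long as $u_k\ne0$ and $\nabla\phi(v_k)\ne0$, put

$$h_k=|u_k|^{2-p},\qquad b_k=\|\nabla\phi(v_k)\|,\qquad w_k=\frac{|u_k|^{p-1}}{b_k},\qquad y_k=\frac{w_k^2}{1+w_k^2}.$$

Every trial point has the form $x_k-(1+r)h_k\nabla F(x_k)$ with $r>-1$, and its first coordinate is $-ru_k$. Thus $r=0$ hits the valley floor and $r>0$ overshoots it. Let $\hat r_k$ belong to the first trial and $r_k$ to the accepted one.

Let $\rho^F$ be the quotient $\rho_k$ at a trial point, computed for $F$ in place of $f$. Evaluating the first summand of (3.5) exactly, and using convexity and the Lipschitz bound for the second, we obtain

$$0\le1-\rho^F-y_k\psi(r)\le\tfrac12L(1+r)h_k,\qquad \psi(r)=1+\frac{|r|^p-1}{p(1+r)}. \tag{3.6}$$

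The function $\psi$ is positive, strictly increasing and unbounded, with $\psi(1)=1$. Convexity of $\Phi$ gives $\rho_k\le\rho^F$. Hence every accepted step satisfies

$$y_k\psi(r_k)\le1-\sigma. \tag{3.7}$$

For $f=F$, the same splitting and the identity $h_{k+1}=|r_k|^{2-p}h_k$ give

$$h_{k+1}\gamma^Q_{k+1}\le y_kA(r_k)+Lh_{k+1},\qquad h_{k+1}\gamma^{BB}_{k+1}\le y_kB(r_k)+Lh_{k+1}, \tag{3.8}$$

where

$$A(r)=\frac{2\psi(r)|r|^{2-p}}{1+r},\qquad B(r)=\frac{|r|^{2-p}+r}{1+r}.$$

Put $\Theta_{-1}=0$ and

$$\Theta_k=\max\Big\{y_kA(r_k),\ y_kB(r_k),\ \frac{\beta|r_k|^{2-p}}{1+r_k}\mathbf 1_{\{t_k<1\}}\Big\}.$$

*When $p<3/2$, we omit $A$ from this maximum and $\gamma^Q$ from (2.3).*

Call an index $k$ *$\delta$-regular* if $u_k\ne0$, $b_k\ne0$, and:

- **(R1)** $Lh_k\le\delta$;
- **(R2)** every $r\ge0$ with $y_k\psi(r)+\delta(1+r)\le1-\sigma$ passes the test;
- **(R3)** $1/(1+\hat r_k)\le\Theta_{k-1}+\delta$.

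For $f=F$ we have $1/(1+\hat r_k)=h_k\gamma_k$. Also $\gamma_{k-1}\le\beta/\alpha_{k-1}$ when $t_{k-1}<1$. By (3.6) and (3.8), an admissible run on $F$ therefore satisfies

$$u_k\ne0,\quad b_k\ne0,\quad \max\{L,\Gamma\}h_k\le\delta\quad\Longrightarrow\quad k\text{ is }\delta\text{-regular}. \tag{3.9}$$

All constants in the next two lemmas depend only on $p,\sigma,\beta$.

**Lemma 3.2.** *Assume (1.3). There are $r_*,w_*\in(0,1)$ such that the following holds for all sufficiently small $\delta$. If $k$ is $\delta$-regular, and so is $k-1$ when $k\ge1$, then:*

1) *$r_k\ge r_*$;*

2) *$r_k\ge1$ whenever $k\ge1$ and $w_{k-1},w_k\le w_*$.*

*Proof.* We first show that there is $\theta<1$ such that

$$0\le y\le1,\quad y\psi(r)\le1-\sigma\quad\Longrightarrow\quad yA(r)\le\theta,\quad yB(r)\le\theta, \tag{3.10}$$

with $A$ omitted for $p<3/2$. There are three ranges of $r$.

Let $-1<r<0$. By Taylor's theorem and the mean value theorem, $A(r)|r|^{p-2}$ and $B(r)|r|^{p-2}$ are values of $(z^p/p)''$ on $[|r|,1]$. Thus $A(r),B(r)\le p-1$.

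Let $0\le r\le1$. Since $\int_r^1z^{p-1}dz\ge\int_r^1z\,dz$, we have

$$\psi(r)\le(1+r)/2. \tag{3.11}$$

Hence $A(r),B(r)<1$ for $r<1$. At $r=1$ both equal $1$, but then $y\le1-\sigma$. Compactness gives (3.10) in this range.

Let $r\ge1$. Then $(1+r)\psi(r)\ge2r\ge r^{2-p}+r$, so $B\le\psi$. If $p\ge3/2$, then $2r^{2-p}\le2\sqrt r\le1+r$, so $A\le\psi$ too. This proves (3.10).

The functions $A$ and $B$ are also bounded, since they tend to $2/p$ and $1$ at infinity.

1) By (1.3) we can fix $\bar r$ with $1/\beta-1<\bar r<1-2\sigma$. By (3.11) and (R2), $\bar r$ passes the test at every regular index when $\delta$ is small. At a regular index with $t_k<1$, (3.1) then gives

$$r_k>\beta(1+\bar r)-1>0.$$

In particular, the third term of $\Theta_k$ is at most $\beta$ at regular indices. If $t_k=1$, then (R3), (3.7) and (3.10) give $1/(1+r_k)\le\max\{\theta,\beta\}+\delta$. This proves 1).

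2) Choose $\bar R$ so large that $\beta(1+\bar R)\ge2$, and that $r^{2-p}/(1+r)\le1/4$ whenever $1+r\ge\beta(1+\bar R)$. Choose $w_*$ and $\delta$ so that

$$w_*^2\max\{\psi(\bar R),\sup A,\sup B\}\le\tfrac14,\qquad \delta(1+\bar R)\le\tfrac14.$$

Since $y_i\le w_i^2$, the value $\bar R$ passes the test at both $k-1$ and $k$. If $t_k<1$, (3.1) gives $r_k\ge1$. Applying (3.1) at $k-1$ shows that $\Theta_{k-1}\le1/4$. So if $t_k=1$, (R3) gives $r_k\ge1$ again. □

**Lemma 3.3.** *Assume (1.3). There are positive constants $\delta,\underline w,\overline w,R$ and $\lambda<1$, with $(1+R)\delta\le1/2$, that have the following property. Let $j\le k$, let $w_j\ge w_*$, and let all indices from $\max\{j-1,0\}$ to $k$ be $\delta$-regular. Then*

$$r_*\le r_k\le R,\qquad \big(1-(1+R)Lh_k\big)b_k\le b_{k+1}\le b_k, \tag{3.12}$$

$$\underline w\le w_{k+1}\le\max\{\overline w,\lambda w_k\}. \tag{3.13}$$

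*In particular, $u_{k+1}\ne0$ and $b_{k+1}\ge b_k/2$.*

*Proof.* Put $\underline w=r_*^2w_*$. By (3.7), there is $R\ge1$ such that $w_k\ge\underline w$ implies $r_k\le R$. Since $\psi(1)=1$, there are also $W$ and $r^*\in(0,1)$ such that $w_k\ge W$ implies $r_k\le r^*$. Take $\delta$ small enough for Lemma 3.2, for $(1+R)\delta\le1/2$, and for

$$\lambda:=\frac{(r^*)^{p-1}}{1-(1+R)\delta}<1.$$

Put $\overline w=2RW$.

We use induction on $k$, so we may assume $w_j,\dots,w_k\ge\underline w$. For $j\le i\le k$, the $v$-block takes a gradient step on $\phi$ of size $(1+r_i)h_i\le1/(2L)$. By cocoercivity of $\nabla\phi$, such a step does not increase the gradient norm. Lipschitz continuity gives the other bound on $b_{i+1}$. This proves (3.12).

Now

$$w_{i+1}=r_i^{p-1}w_i\,\frac{b_i}{b_{i+1}}\ge r_i^{p-1}w_i.$$

Let $l\le k$ be the last index with $w_l\ge w_*$. Each of the steps $l$ and $l+1$ multiplies $w$ by at least $r_*$. By part 2) of Lemma 3.2, the steps $l+2,\dots,k$ do not decrease it. Hence $w_{k+1}\ge\underline w$.

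Finally, $w_{k+1}\le\lambda w_k$ if $w_k\ge W$, and $w_{k+1}\le2RW$ otherwise. □

From now on $\delta$ is the constant of Lemma 3.3, and "regular" means $\delta$-regular.

## 4 Convergence of algorithm GDQN

For $1<p\le q$, put

$$\tau=\frac{q-p}{\min\{1,p-1\}}.$$

**Theorem 4.1.** *Let $f\in\mathcal C(p,q)$, and let $x_0,\sigma,\beta$ be arbitrary. If $p=q$, GDQN converges at least R-linearly. If $p<q$, then*

$$f(x_k)-f^*=O(k^{-q/\tau}),\qquad \|x_k-x^*\|=O(k^{-1/\tau}).$$

*Proof.* Put $e_k=f(x_k)-f^*$, and assume that the run is infinite. The initial level set is bounded, so (2.1) and (2.2) hold on it. Convexity and (2.1) give

$$\|g_k\|\ge\frac{e_k}{\|x_k-x^*\|}\ge ce_k^{1-1/q}.$$

Define $\bar\alpha_k$ by $\rho_k(\bar\alpha_k)=\sigma$. The corresponding segment lies in the level set of $x_k$, and

$$\alpha_k\ge\min\{1/\gamma_k,\beta\bar\alpha_k\},\qquad e_k-e_{k+1}\ge\sigma\alpha_k\|g_k\|^2.$$

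We claim that

$$e_{k-1}-e_{k+1}\ge c\,e_{k-1}^{1+\tau/q}\qquad(k\ge1). \tag{4.1}$$

Let $p\ge2$. On the level set of $x_k$, the gradient has Lipschitz constant $L_k=Ce_k^{(p-2)/q}$. Therefore $\bar\alpha_k\ge1/L_k$ and $\gamma_k\le L_{k-1}$. It follows that

$$e_k-e_{k+1}\ge c\,e_{k-1}^{-(p-2)/q}e_k^{2-2/q}.$$

This gives (4.1) when $e_k\ge e_{k-1}/2$. Otherwise (4.1) follows from $e_{k-1}\le e_0$.

Let $p<2$, and put $\mu=(1-1/q)(2-p)/(p-1)$. For $\alpha\le\bar\alpha_k$, (2.2) gives $1-\rho_k(\alpha)\le L\alpha^{p-1}\|g_k\|^{p-2}$. Together with (3.2), this yields

$$\bar\alpha_k\ge ce_k^\mu,\qquad 1/\gamma_{k+1}\ge c\,\alpha_k^{2-p}e_k^{\mu(p-1)}.$$

For sufficiently small $a>0$ we have $ca^{2-p}\ge a$, and induction gives $\alpha_k\ge ae_k^\mu$ for all $k$. Since $\mu+2-2/q=1+\tau/q$, (4.1) follows.

If $\tau=0$, (4.1) is a linear rate. Otherwise it implies $e_{k+1}^{-\tau/q}\ge e_{k-1}^{-\tau/q}+c\tau/q$. The bounds on $\|x_k-x^*\|$ come from (2.1). □

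No exponent in this theorem can be improved, whatever the line search parameters are.

**Theorem 4.2.** *Let $\sigma,\beta$ be arbitrary.*

1) *For all $1<p<q$ there are $f\in\mathcal C(p,q)$ on $\mathbb R^2$ and a nonempty open set of starting points from which GDQN satisfies*
$$\|x_k-x^*\|\sim(2\tau k)^{-1/\tau},\qquad f(x_k)-f^*\asymp k^{-q/\tau}.$$
*If $p>2$, this function is of class $C^2$.*

2) *There are a strictly convex polynomial of degree $24$ in two variables and a nonempty open set of starting points from which $\|x_k-x^*\|\sim1/(2\sqrt k)$.*

*In both cases, $t_k=1$ for every $k$.*

*Proof.* 1) Put $s=1+\tau$ and

$$f=\frac{G^q}q,\qquad G=\sqrt{u^2+v^2}+\sqrt2\,S,\qquad S=\sqrt{u^2+|v|^{2s}}.$$

Both summands of $G$ are convex. If $G$ were constant on a segment, the first summand would be affine there. The segment would then lie on a ray from the origin, along which $G$ increases strictly. So $G$ is constant on no segment, and $f$ is strictly convex. It satisfies (2.1) with $x^*=0$.

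On bounded sets, $S\ge c\|x\|^s$, $\nabla S=O(1)$ and $\nabla^2S=O(1/S)$. Hence, for $x\ne0$,

$$\|\nabla f(x)\|\le C\|x\|^{q-1},\qquad \|\nabla^2f(x)\|\le C\|x\|^{q-1-s}. \tag{4.2}$$

If $p\ge2$, then $q-1-s=p-2$. This gives (2.2), and also $f\in C^2$ for $p>2$.

If $p<2$, then $q-1=s(p-1)$. Take $\|y\|\le\|x\|$, and choose $c$ so that $c\|x\|^s\le\|x\|/2$ on the ball considered. The first bound in (4.2) gives (2.2) when $\|x-y\|\ge c\|x\|^s$. The second gives it in the opposite case.

At $(v^sz,v)$, as $v\downarrow0$, we have

$$G/v\to1,\qquad \nabla G\to\Big(\frac{\sqrt2\,z}{\sqrt{1+z^2}},\,1\Big).$$

So (3.3) holds with $d=q-1$ and $H(z)=\sqrt{2(1+z^2)}$. Here $H'(1)=1$ and $H''(1)=1/2$. By Lemma 3.1, a positive multiple of $f$ has the required properties.

2) Let $P$ be the even polynomial with $P(0)=0$ and

$$P''(z)=\frac12+\frac{105}{352}(1-z^2)^2(z^2+3).$$

The product $(1-z^2)^2(z^2+3)$ equals $z^6+z^4-5z^2+3$, and its integral over $[0,1]$ is $176/105$. Thus $P'(1)=1$, $P''(1)=1/2$ and $P''\ge1/2$. The coefficients $p_8,p_6$ of $z^8,z^6$ in $P$ are positive.

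For $D>0$, put $H=D+P$ and consider the binary form $E(u,y)=y^8H(u/y)$. At $(z,1)$ we have $E_{uu}=P''>0$ and

$$\det\nabla^2E=7\big(8DP''+8PP''-7P'^2\big).$$

The polynomial $8PP''-7P'^2$ has leading term $16p_8p_6z^{12}$, so it is bounded below. For large $D$ the determinant is therefore positive. By homogeneity and continuity, $E$ is convex on $\mathbb R^2$.

Since $E$ is even in $y$, it is nondecreasing in $|y|$. Hence

$$f(u,v)=\frac{v^{22}}{22}+E(u,v^3)$$

is a convex polynomial of degree $24$, with minimizer $0$. It is coercive, so it is affine on no line. Being a polynomial, it is then affine on no segment, and so it is strictly convex. Finally,

$$\nabla f(v^3z,v)=v^{21}\big(H'(z),\,1+O(v^2)\big).$$

Lemma 3.1 applies with $s=3$ and $d=21$. □

These runs never backtrack, so removing the line search would not make them faster. The next result concerns all starting points and all admissible parameters.

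**Theorem 4.3.** *Assume (1.3). Let $3/2\le p<2$, and let $F(u,v)=|u|^p/p+\phi(v)$, where $\phi$ is any convex function that attains its minimum and has a Lipschitz gradient. For every admissible run on $F$, either*

1) *$u_k=0$ or $\nabla\phi(v_k)=0$ at some finite index, or*

2) *there is $c>0$ such that*
$$F(x_k)-F^*\ge c\,k^{-2(p-1)/(2-p)}\qquad(k\ge1). \tag{4.3}$$

*Alternative 1) is impossible if $F(x_0)-F^*$ is sufficiently small, in terms of $p,\sigma,\beta,L,\Gamma$, and*

$$0<\|\nabla\phi(v_0)\|\le|u_0|^{p-1}. \tag{4.4}$$

*If $\gamma^Q$ is omitted from (2.3), the same statements hold for all $1<p<2$.*

*Proof.* Suppose that 1) fails. The values $F(x_k)$ decrease, so (4.3) is immediate unless they tend to $F^*$. In that case $u_k\to0$, and by (3.9) all large indices are regular.

Since $|u_{k+1}|=|r_k||u_k|$, we have $r_k<1$ infinitely often. By part 2) of Lemma 3.2, $w_j>w_*$ for arbitrarily large $j$. Lemma 3.3 therefore applies from some index onward, and (3.13) gives $\underline w\le w_k\le\overline w$ for all large $k$.

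Put $\omega=(2-p)/(p-1)$. Then $h_k=(w_kb_k)^\omega\le Cb_k^\omega$. By (3.12),

$$b_{k+1}\ge\max\{1/2,\ 1-Cb_k^\omega\}\,b_k.$$

Hence $b_{k+1}^{-\omega}\le b_k^{-\omega}+C'$, and $b_k\ge ck^{-1/\omega}$. Now (4.3) follows from $\phi(v_k)-\min\phi\ge b_k^2/(2L)$.

For the assertion about (4.4), note that $|u_k|^p/p\le F(x_0)-F^*$. If this gap is small, then $\max\{L,\Gamma\}h_k\le\delta$ throughout the run. Also $w_0\ge1>w_*$. Induction, using (3.9) and Lemma 3.3 with $j=0$, shows that $u_k$ and $b_k$ never vanish.

The lemmas were proved for $p<3/2$ with $\gamma^Q$ omitted, which gives the last statement. □

If $\phi$ is uniformly convex, then $F\in\mathcal C(p,2)$, and for GDQN the bound (4.3) matches Theorem 4.1. In that case (4.4) fails only when $v=v^*$ or inside the cusp $|u|<(L\|v-v^*\|)^{1/(p-1)}$. The starting points satisfying (4.4) thus have Lebesgue density one at the minimizer.

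The iterates keep away from the valley floor, which is the only place where $|u|^p$ fails to be smooth. This lets us construct $C^2$ examples.

**Theorem 4.4.** *Assume (1.3), and let $K\subset\mathbb R^2$ be a compact set that does not meet the coordinate axes.*

1) *For every $q\ge4$ there is a $C^2$ function $f\in\mathcal C(3,q)$ on which GDQN satisfies*
$$f(x_k)-f^*\asymp k^{-q/(q-3)}\qquad\text{for every }x_0\in K.$$

2) *There is $c>0$ such that, for every sufficiently large $\kappa$, there is a $C^2$ function with $0\prec mI\preceq\nabla^2f\preceq\kappa mI$ on which GDQN satisfies*
$$\|x_k-x^*\|\ge\frac c{k+1}\qquad\text{for every }x_0\in K\text{ and }k\le c\kappa.$$

*Proof.* We first analyze a function that is not $C^2$, and then smooth it away from the iterates.

*Choice of the function.* Take $F=\frac23|u|^{3/2}+\phi(v)$ and $f=\Phi\circ F$, where $\phi(0)=\phi'(0)=\Phi(0)=0$ and

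$$\phi''(v)=\eta\min\{1,|v|^{q/2-2}\},\qquad \Phi'(z)=\frac{\Lambda z}{z+\xi}.$$

We apply Section 3 with $p=3/2$ and $L=\eta$. Put $\varepsilon=\delta/8$ and $F_k=F(x_k)$. The parameters are chosen in the order $\eta,\xi,\Lambda$.

Since $F_k\le F_0$, the numbers $h_k$ are bounded uniformly for $x_0\in K$ and $\eta\le1$. Choose $\eta$ so small that

$$w_0\ge1\ \text{ on }K,\qquad 2\delta^{-1}(1+\overline w^{\,2})\,\eta h_k\le\varepsilon. \tag{4.5}$$

In particular, (R1) always holds. Fix $k_0$ with $\lambda^{k_0}\max_Kw_0\le\overline w$, and choose

$$0<\xi\le\varepsilon\,4^{-k_0}\min_K\frac{b_0^2}{2\eta}.$$

Finally, take $\Lambda$ so large that $h_0/\Phi'(F_0)\le\delta$ on $K$. This is (R3) at index $0$.

*Every index is regular.* Suppose that all indices below $k$ are regular and that (R3) holds at $k$. Lemma 3.3 gives

$$u_k\ne0,\qquad b_k\ge2^{-k}b_0,\qquad w_k\le\max\{\overline w,\lambda^kw_0\}.$$

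Consider a trial point with $1+r\le1/\delta$ at which $F$ has a value $F_+\le F_k$. We claim that

$$1-\frac{\Phi'(F_+)}{\Phi'(F_k)}=\frac{\xi(F_k-F_+)}{F_k(F_++\xi)}\le\varepsilon. \tag{4.6}$$

If $k<k_0$, then at the trial point $|\phi'|\ge b_k/2\ge2^{-k_0}b_0$. Since $\phi\ge\phi'^2/(2\eta)$, we get $\xi/F_+\le\varepsilon$, which gives (4.6). If $k\ge k_0$, then $w_k\le\overline w$. Convexity, the inequality $b_k^2\le2\eta F_k$ and (4.5) yield

$$F_k-F_+\le\delta^{-1}h_k(1+\overline w^{\,2})b_k^2\le\varepsilon F_k,$$

and (4.6) follows again.

By (4.6), at such trial points $\rho_k\ge(1-\varepsilon)\rho^F\ge\rho^F-\varepsilon$. Any $r$ as in (R2) satisfies $1+r\le1/\delta$ and, by (3.6), $\rho^F\ge\sigma+\delta/2$. So it passes the test, and $k$ is regular.

Lemma 3.3 now gives $0<r_k\le R$, so (4.6) applies to the accepted step. Using (3.2), (3.6), $2\sqrt{r_k}\le1+r_k$ and $y_kA(r_k)\le1$, we obtain

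$$\frac1{1+\hat r_{k+1}}=\frac{\Phi'(F_k)}{\Phi'(F_{k+1})}\cdot\frac{2\sqrt{r_k}\,(1-\rho_k(\alpha_k))}{1+r_k}\le\frac{y_kA(r_k)+2\varepsilon}{1-\varepsilon}\le\Theta_k+\delta.$$

This is (R3) at $k+1$, and the induction is complete.

*The rate.* Uniformly on $K$ we now have $w_k\asymp1$ and $h_k=w_kb_k$. Moreover,

$$|v_{k+1}|=|v_k|-(1+r_k)h_kb_k\ge|v_k|/2,\qquad h_kb_k\asymp b_k^2\asymp|v_k|^{q-2}.$$

Thus $|v_{k+1}|^{3-q}-|v_k|^{3-q}\asymp1$. Since $\Phi(z)\asymp z^2$ on bounded intervals, we get, uniformly on $K$,

$$|v_k|\asymp(k+1)^{-1/(q-3)},\qquad |u_k|\asymp|v_k|^{q-2},\qquad f(x_k)\asymp|v_k|^q. \tag{4.7}$$

*Smoothing.* A run of GDQN does not change when $f$ is replaced by a larger function that agrees with $f$ near the iterates. Indeed, rejected trials remain rejected, and the data at accepted trials are the same.

Let $\chi(z)=(3+6z^2-z^4)/8$ for $|z|\le1$, and $\chi(z)=|z|$ otherwise. This function is convex and $C^2$, and $\chi-z\chi'\ge0$. For $Y>0$ put $U=Y\chi(u/Y)$, and for $Y=0$ put $U=|u|$. Then $U$ is jointly convex and nondecreasing in $Y$. It satisfies $U\ge\max\{|u|,3Y/8\}$, and it equals $|u|$ when $|u|\ge Y$.

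1) Take $Y=\zeta|v|^{q-2}$, with $\zeta>0$ so small that all iterates satisfy $|u|>Y$. This is possible by (4.7). Put $\tilde F=\frac23U^{3/2}+\phi(v)$ and $\tilde f=\Phi\circ\tilde F$. The runs from $K$ are unchanged.

The function $\tilde F$ is strictly convex: its first summand is strictly convex on horizontal lines, and its second on all other lines. Hence $\tilde f$ is strictly convex. It is $C^2$ away from the origin, and on bounded sets

$$\nabla^2\tilde F=O(U^{-1/2}),\qquad \Phi'(\tilde F)=O(U^{3/2}+|v|^{q/2}),\qquad \|\nabla\tilde F\|^2=O(\|x\|).$$

Since $c|v|^{q-2}\le U\le C\|x\|$, it follows that $\nabla^2\tilde f=O(\|x\|)$. Also $\tilde f\ge c\|x\|^q$ on bounded sets. So $\tilde f$ is a $C^2$ function in $\mathcal C(3,q)$, and (4.7) proves 1).

2) Repeat the construction with $q=4$ and $\xi=0$. Then $\Phi(z)=\Lambda z$, and (4.6) is trivial. The first two relations in (4.7) give

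$$|v_k|\ge c/(k+1),\qquad |u_k|\ge c/(k+1)^2.$$

Replace $\frac23|u|^{3/2}$ by $\frac23U^{3/2}$, now with a small constant $Y$. Outside a fixed interval $[-C,C]$ containing all $u_k$ in its interior, continue this function with constant second derivative. Both changes can only increase the objective.

The resulting function has minimizer $0$, and its Hessian lies between $cI$ and $CY^{-1/2}I$. For $Y=(C_1/\kappa)^2$ with a suitable $C_1$, the ratio of these bounds is at most $\kappa$. The runs are unchanged as long as $|u_k|>Y$, and this holds for $k\le c\kappa$. □

## 5 Comparison with predetermined steps

The slow rate in Theorem 4.3 is caused by the way the steps are chosen. A fixed schedule does better on the same functions. The exponent below is the one familiar from unaccelerated methods for Hölder gradients (compare [10, 11]), and we include a direct proof.

**Proposition 5.1.** *Let $F$ be given by (3.5), with $\phi$ uniformly convex with modulus $m$. Let $\alpha_k=a/(k+1)$, where $2am\ge p/(2-p)$. From every starting point, the iteration $x_{k+1}=x_k-\alpha_k\nabla F(x_k)$ satisfies*

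$$F(x_k)-F^*=O(k^{-p/(2-p)}).$$

*Proof.* If $h_k\le\alpha_k$, then $|u_{k+1}|\le\alpha_k|u_k|^{p-1}$, and so $h_{k+1}\le\alpha_k$. Otherwise

$$h_{k+1}=h_k(1-\alpha_k/h_k)^{2-p}\le h_k-(2-p)\alpha_k.$$

Since $\sum\alpha_k=\infty$, the first case occurs infinitely often. For large $k$ we have $\alpha_{k-1}-\alpha_k\le(2-p)\alpha_k$, so $h_k\le\alpha_{k-1}$ implies $h_{k+1}\le\alpha_k$. Therefore $|u_k|^p=O(k^{-p/(2-p)})$.

Once $\alpha_k\le1/L$, each step multiplies $\|v_k-v^*\|$ by at most $1-m\alpha_k$. Thus $\phi(v_k)-\min\phi=O(k^{-2am})$. □

Table 1 collects the proved bounds for $F=\frac23|u|^{3/2}+v^2$. Its first two rows assume (1.3) and refer to every run that never lands exactly on a coordinate axis.

| Method | $F(x_k)$ |
|---|---|
| GDQN | of exact order $k^{-2}$ |
| Any admissible method, including gradient descent and BB with backtracking | at least $ck^{-2}$ |
| Steps $1/(k+1)$, without line search | at most $Ck^{-3}$ |

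Table 1. Proved rates on a function of two variables.

## 6 Conclusion

Among the classes $\mathcal C(p,q)$, the linear convergence theorem of [13] extends exactly to those with $p=q$. This includes the Quartc function. In every other class, the exponent in Theorem 4.1 is attained on an open set in the plane, for all line search parameters.

Under (1.3), slow convergence does not require a specially chosen starting point. On the functions of Theorem 4.3, no admissible choice of parameters avoids it without solving a block of variables exactly. By Theorem 4.4, $C^2$ convex functions force GDQN to converge with an exponent arbitrarily close to that of $1/k$, throughout any prescribed compact set off the axes. Within the original uniformly convex class, reaching a distance of order $1/\kappa$ from the minimizer can take order $\kappa$ iterations from every point of such a set.

We have not proved the result for all runs when (1.3) fails, or for GDQN when $p<3/2$. For the polynomial of Theorem 4.2, the slow rate is established only on an open set.
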